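\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Direct sum fails for two senders and one receiver\\ with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the direct sum question when two senders each send one message to a receiver who holds side information. One-shot message compression is known for this network, yet we show that direct sum fails. For every large $k$ there is a total Boolean function in the three-party number-on-forehead model such that, with $r=\Theta(k^4\log k)$, one copy needs $\Omega(r)$ bits, while $k$ copies are computed deterministically with $2r$ bits by two simultaneous messages to the third player. The lower bound allows shared randomness and error $1/3$, and lets the second sender hear the first. It follows that information cost is not additive in this network, even up to a constant factor. The function is defined by a random choice, has inputs of length $2^{O(k^2\log k)}$, and is easy under unrestricted interaction.

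We also limit the saving for a class of distributional problems containing this example. Suppose that the Boolean answer is determined by the first sender's input and a query, and that the query is independent of all other inputs and known to the second sender and the receiver. Then a simultaneous protocol using $c$ bits per copy yields one using $O((c+1)^2)$ bits on a single copy, with an arbitrarily small constant increase in error. The best exponent for this class thus lies between $4/3$ and $2$.
\end{abstract}

\section{Introduction}

A direct sum theorem says that independent instances of a communication task cannot be solved much more cheaply together than one at a time. The usual proof has two steps \cite{CSWY01,JRS03}. A chain rule turns a protocol for many instances into a protocol for one instance that reveals little information. \emph{Message compression} then turns low information into low communication. For one sender and one receiver both steps work under every input distribution, even when the receiver has side information \cite{HJMR10,BR11}. They also work for worst-case complexity with two senders whose inputs range over a product set and a referee who has no input \cite{JRS05,JK09}.

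Anshu, Jain and Warsi \cite{AJW17} extended message compression to networks, motivated by direct sum questions and by multi-party communication complexity. One of their basic networks has two senders and one receiver with side information. Anshu and Yao \cite{AY18} sharpened the bounds for this network, and proposed its study as a first step towards information complexity for several parties. The network includes the three-party number-on-forehead model \cite{CFL83} in which two players speak simultaneously to the third. The compression step is therefore available here. The chain rule step has been missing, since the players must fill in the other instances with correlated inputs and cannot do so privately. See \cite[Section 6]{LLSW14} for a discussion of this difficulty.

In this work we show that the missing step is false. Three parties, two messages and one output bit suffice for an unbounded number of instances to cost as much as one, up to a constant factor. In the other direction, we prove a direct sum theorem with quadratic loss for a class of problems that contains our example.

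The closest earlier result that we know is due to Aharoni and Kushilevitz \cite{AK14}. They save a factor of about $p-1$ for hard functions in the $p$-party number-on-forehead model, which is a factor of two for three players. K\"orner and Marton \cite{KM79} showed that linear codes can beat the single-letter rates of random binning, but a single copy of their function costs only two bits. Ganor, Kol and Raz \cite{GKR16} refuted distributional direct sum for two parties with many rounds. In their setting information is additive and compression fails. In ours, compression holds and additivity fails.

The counterexample rests on the following two ideas.

\begin{itemize}
\item \textit{Cancelling the other instances.} The first sender knows a vector of $r$ bits, but not which linear function of it is wanted. Many \emph{other} linear functions of the vector are stored in locks. The second sender can open any lock for the receiver at a cost of $r/k^2$ bits. Given $k$ instances, the first sender sends one linear combination of her $k$ vectors. Each answer is then masked by $k-1$ terms from the other instances, and all these terms are stored in locks. Adding messages across instances is in the spirit of multiplexing \cite{AK14}, and cancelling terms with a second sender's help is in the spirit of \cite{PRS97}. For a single instance the same budget opens about $k^2$ locks, and we show that these do not help.

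\item \textit{Two levels of decomposition.} A lock is the index gadget of lifting theorems, and we use their decomposition into dense sets \cite{GLMWZ16,GPW17}. The first sender sees inside every lock, so her message may depend on the locks as well. Presampling \cite{Unruh07,CDGS18} deals with such advice by fixing a small set of coordinates. Here the fixed locks may already determine the whole vector, so we cannot give them to the receiver. We keep them hidden and decompose again for each query. We then bound a high moment, in which only a few of the fixed locks contribute at a time.
\end{itemize}

\subsection*{Our results}

We consider the function computation version of \cite[Task 3]{AJW17}.

\medskip
\noindent{\bf Task 1: Two-senders-one-receiver computation with side information at the receiver.} Alice, Bob and Charlie hold $X$, $Y$ and $Z$ respectively. Alice and Bob each send one message to Charlie, who outputs a guess for a Boolean function of the inputs. The cost is the total length of the two messages. In a \emph{simultaneous} protocol, Bob does not see Alice's message. In a \emph{one-way} protocol, he sees it before he speaks. Randomness may be shared by all three parties. In the \emph{number-on-forehead} case the input is a triple $(b,\beta,\gamma)$, and
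\[ X=(\beta,\gamma),\qquad Y=(b,\beta),\qquad Z=(b,\gamma). \]

\begin{theorem}[Achievability for $k$ copies and converse for one copy]\label{thm:main}
For every sufficiently large $k$ there are a number $r=\Theta(k^4\log k)$, a total Boolean function $f(b,\beta,\gamma)$ on inputs of length $2^{O(k^2\log k)}$, and a distribution $\mu$ under which $b$ is independent of $(\beta,\gamma)$, such that the following hold in the number-on-forehead case of Task 1.
\begin{enumerate}
\item A deterministic simultaneous protocol of cost at most $2r$ computes $f$ on any $k$ inputs, without error.
\item Every randomized one-way protocol of cost at most $r/20000$ computes one copy of $f$ with probability at most $\frac12+\frac4r$ under $\mu$.
\end{enumerate}
\end{theorem}

Some comments on the scope of the theorem are in order.
\begin{itemize}
\item The protocol is in the weakest of the models above and the converse is in the strongest. So one copy and $k$ copies both cost $\Theta(r)$, for simultaneous and for one-way protocols, whether deterministic or with error $1/3$ in the worst case.
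\item The number of parties is the least possible for non-interactive distributional problems, since direct sum holds for one sender and one receiver \cite{BR11}.
\item The restriction on interaction is needed for our function. If Bob may first announce $b$, then $O(k^2\log k)$ bits suffice. We also use Charlie's input, and we do not settle the case of a receiver without side information.
\item In terms of the input length $n_{\rm in}$, the saving is a factor $\Theta(\sqrt{\log n_{\rm in}/\log\log n_{\rm in}})$. The definition of $f$ involves a list of field elements chosen at random.
\end{itemize}

Next we ask how large the saving can be for problems of this kind.

\medskip
\noindent{\bf Task 2: Computation with an independent query.} Let $(X,Y,Z)$ have any joint distribution, and let $B$ be independent of $(X,Y,Z)$. Alice holds $X$, Bob holds $(Y,B)$ and Charlie holds $(Z,B)$. Using a simultaneous protocol, Charlie must compute a Boolean function $f(X,B)$.

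\medskip
Task 2 includes every Boolean number-on-forehead problem in which the input on Alice's forehead is independent of the other two. In particular it includes all product distributions, and the pair $(f,\mu)$ of Theorem~\ref{thm:main}.

\begin{theorem}[Direct sum with quadratic loss for Task 2]\label{thm:quad}
Let $\eps\ge0$ and $\delta\in(0,1)$. Suppose that a protocol of cost $cn$ solves $n$ independent copies of Task 2 with error at most $\eps$, averaged over the copies. Then one copy can be solved with error at most $\eps+\delta$ at cost $O((c+1)^2/\delta^3)$. The implied constant is absolute.
\end{theorem}

\subsection*{Applications of our results}

Theorem~\ref{thm:main} implies that no information measure can be both additive and equal to the one-shot cost of Task 1 up to a constant factor. For the measure that message compression achieves, we obtain the following.

\begin{corollary}[Information cost is not additive]\label{cor:info}
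Let $(X,Y,Z)$ be the three views under $\mu$ in Theorem~\ref{thm:main}, and let $W$ be independent of them. Let $M$ be generated from $(X,W)$ and $N$ from $(Y,W)$, using independent private randomness. If $f$ can be guessed from $(M,N,Z,W)$ with error at most $1/3$, then
\[ \I(XY:MN\mid ZW)=\Omega(r). \]
For $k$ independent copies, there are such messages that give all $k$ answers without error and have information cost at most $2r$. The same two statements hold for a source in which $X$ and $Y$ are independent.
\end{corollary}

\begin{corollary}[The direct sum exponent of Task 2]\label{cor:exp}
Fix $\eps\ge0$ and $\delta>0$ with $\eps+\delta<1/2$. Theorem~\ref{thm:quad} holds with cost $O((c+1)^\alpha)$ for $\alpha=2$, and fails for every $\alpha<4/3$.
\end{corollary}

We do not determine the exponent within this range. Our lower bound needs the logarithm of the number of queries to exceed the number of opened locks, and this is the source of the value $4/3$. A similar requirement appears in Ko's lower bound for data structures computing random linear operators \cite{Ko25}, which is the closest precedent for Lemma~\ref{lem:random} below.

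\subsection*{Asymptotic and i.i.d. properties}

The asymptotic sum rate of the compression protocols in \cite{AJW17,AY18} is $\I(XY:MN\mid Z)$. Minimizing it over $M$ and $N$, with time sharing, gives the single-letter Berger--Tung sum rate \cite{Berger78}. For our source, Corollary~\ref{cor:info} shows that this rate is $\Omega(k^4\log k)$, even when a third of the answers may be wrong. Running the protocol of Theorem~\ref{thm:main} on blocks of $k$ copies achieves rate $O(k^3\log k)$ with no error at all.

\subsection*{Organization}

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:proofs} constructs the function and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:info}. Section~\ref{sec:limit} proves Theorem~\ref{thm:quad} and Corollary~\ref{cor:exp}. Short proofs of the tools are given in Appendix~\ref{sec:deferred}.

\section{Preliminaries}\label{sec:prelim}

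All sets are finite, logarithms have base two, and $[n]=\{1,\dots,n\}$. Messages are bit strings of fixed length. We write $M-X-Z$ when $M$ and $Z$ are independent given $X$, and $\|\cdot\|$ for the $\ell_1$ norm. For a real function $g$ of a uniform variable, $\|g\|_p=(\E|g|^p)^{1/p}$. We use Hoeffding's inequality, and Pinsker's inequality in the form $\frac12\|p-p'\|\le\sqrt{\mathrm D(p\|p')}$.

\begin{fact}[Message compression \cite{BR11}, {\cite[Theorem 1]{AJW17}}]\label{fact:compress}
Let $M-X-(Z,T)$ and $\delta\in(0,1)$. Using shared randomness, a sender holding $X$ can send $O((\I(X:M\mid Z)+1)/\delta)$ bits to a receiver holding $Z$, who then outputs $\hat M$ with $\frac12\|p_{XZT\hat M}-p_{XZTM}\|\le\delta$.
\end{fact}

Let $\Lambda$ be a set whose elements we call \emph{locks}, and let $K=2^\tau\ge2^{20}$. A string $\beta\in[K]^\Lambda$ gives one pointer for each lock, and $\gamma\in\{0,1\}^{\Lambda\times[K]}$ gives one table for each lock. The content of lock $\lambda$ is $\gamma(\lambda,\beta_\lambda)$. For $S\subseteq\Lambda$ put
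\[ \gamma_S(\beta):=(-1)^{\sum_{\lambda\in S}\gamma(\lambda,\beta_\lambda)}. \]

\begin{definition}
A nonempty set $A\subseteq[K]^\Lambda$ is \emph{$(P,\alpha)$-dense} if its elements all agree on $P\subseteq\Lambda$, and
\[ \Pr_{\beta\in A}\{\beta_S=x\}\le K^{-\alpha|S|}\qquad\text{for all } S\subseteq\Lambda\setminus P \text{ and } x\in[K]^S. \]
\end{definition}

The next two facts are versions of standard tools from \cite{GLMWZ16,GPW17}.

\begin{fact}[Dense decomposition]\label{fact:dense}
Let $A$ be $(P,\alpha)$-dense, $E\subseteq A$ and $\eta\in(0,1)$. Then $E$ can be partitioned into a remainder of size at most $\eta|A|$ and a collection of cells. Each cell is $(P\cup R,\alpha-0.1)$-dense for some $R\subseteq\Lambda\setminus P$ with $|R|\le10\log(1/\eta)/\tau$.
\end{fact}

\begin{fact}[Random tables are balanced]\label{fact:table}
Let $\nu$ be a nonnegative measure on $[K]^\Lambda$ of total mass at most $1$. Let $S\neq\emptyset$, and suppose that $\nu\{\beta:\beta_S=x\}\le K^{-0.8|S|}$ for all $x$. Then, for uniform $\gamma$,
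\[ \Pr_\gamma\Big\{\Big|\sum_\beta\nu(\beta)\gamma_S(\beta)\Big|>K^{-0.3|S|}\Big\}\le2^{-K^{0.1}}. \]
\end{fact}

\section{Proofs of our results}\label{sec:proofs}

Throughout this section $k$ is sufficiently large. We have not optimized the constants. Set
\[ h=4\lceil10^5k^2\log k\rceil,\quad Q=2^h,\quad \tau=1000h,\quad K=2^\tau,\quad r=k^2\tau,\quad d=30k^2,\quad m=2k^2. \]
There will be $Q$ queries. The set of locks is
\[ \Lambda=[Q]\times\{g\in\mathbb Z:0<|g|<k\},\qquad L=|\Lambda|. \]
Since $\log r\le5\log k$ for large $k$, we have
\begin{equation}\label{eq:params}
r^{1400k^2}\le Q^{1/20},\qquad L\tau\le Q^2,\qquad K=Q^{1000}.
\end{equation}

Let $\F$ be the field with $2^r$ elements, and let $\zeta\in\F$ have degree $r$ over $\F_2$. Let $\Tr:\F\to\F_2$ be the trace, and put $\chi(z)=(-1)^{\Tr(z)}$. For uniform $t\in\F$, the mean $\E_t\,\chi(zt)$ is $1$ if $z=0$ and is $0$ otherwise. Given $q_1,\dots,q_Q\in\F$, define
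\[ \ell_{(b,g)}=\zeta^gq_b\quad\text{for }(b,g)\in\Lambda,\qquad\qquad \ell_S=\sum_{\lambda\in S}\ell_\lambda\quad\text{for }S\subseteq\Lambda. \]
Query $b$ will ask for $\Tr(q_bt)$, and lock $\lambda$ will contain $\Tr(\ell_\lambda t)$. The following lemma says that the queries remain well spread if each is modified by a few locks.

\begin{lemma}\label{lem:random}
There are $q_1,\dots,q_Q$ that span $\F$ over $\F_2$ and have the following property. For all sets $S_1,\dots,S_Q\subseteq\Lambda$ of size at most $d$,
\[ \Big\|\frac1Q\sum_{b\in[Q]}\chi\big((q_b+\ell_{S_b})t\big)\Big\|_m\le Q^{-1/10}, \]
where $t$ is uniform in $\F$.
\end{lemma}

\begin{proof}
Choose the $q_b$ independently and uniformly. They fail to span with probability at most $2^{r-Q}$. Let $n_0=Q^{1/4}$ and $n_1=Q^{1/2}$. Given the sets $S_b$, write $w_b=q_b+\ell_{S_b}$. Call $I\subseteq[Q]$ \emph{free} if $\sum_{b\in I'}w_b\ne0$ for every $I'\subseteq I$ with $1\le|I'|\le m$. We claim that, except with probability $2^{-2rn_0}$, for every choice of the $S_b$, every set of $n_1$ indices contains a free set of $n_0$ indices.

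Suppose that a set $I$ of size $n_1$ violates the claim, and take a maximal free $I_0\subseteq I$. Then $|I_0|<n_0$. List the $w_b$ with $b\in I_0$ as $z_1,\dots,z_{n_0}$, padding with zeros. By maximality, each $b\in I\setminus I_0$ satisfies an equation
\begin{equation}\label{eq:relation}
q_b+\ell_{S_b}=\sum_{a\in T_b}z_a,\qquad T_b\subseteq[n_0],\quad|T_b|<m.
\end{equation}
On $I\setminus I_0$, draw an edge from $b$ to $b'\ne b$ if $S_b$ contains a lock of the form $(b',g)$. Out-degrees are at most $d$, so there is an independent set of size at least $(n_1/2)/(2d+1)\ge4n_0$. Let $I_1$ be an independent set of size exactly $4n_0$.

Now fix the data $(z_a)_a$, $I_1$ and $(S_b,T_b)_{b\in I_1}$ in advance, and condition on all $q_{b'}$ with $b'\notin I_1$. For $b\in I_1$, Equation~\eqref{eq:relation} then has only one unknown, $q_b$. Its coefficient is
\[ 1+\sum_{g:\,(b,g)\in S_b}\zeta^g. \]
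This is nonzero, because after multiplication by $\zeta^{k-1}$ it is a nonzero polynomial in $\zeta$ of degree at most $2k-2<r$. So the equations for $I_1$ all hold with probability $2^{-4rn_0}$. The number of choices for the data is at most
\[ 2^{rn_0}\big(Q(L+1)^d(n_0+1)^m\big)^{4n_0}\le2^{rn_0}\big(2^{63k^2h}\big)^{4n_0}\le2^{2rn_0}. \]
A union bound proves the claim.

Fix spanning $q_b$ for which the claim holds, and fix any sets $S_b$. Remove free sets of size $n_0$ from $[Q]$ until fewer than $n_1$ indices remain. For a free set $I$ of size $n_0$, the moment $\E_t(\sum_{b\in I}\chi(w_bt))^m$ counts the tuples in $I^m$ whose $w_b$ sum to zero. In such a tuple every index occurs an even number of times, so there are at most $(mn_0)^{m/2}$ of them. Since $m$ is even, the triangle inequality bounds the norm in the lemma by
\[ \frac1Q\Big(\frac Q{n_0}\sqrt{mn_0}+n_1\Big)=\sqrt m\,Q^{-1/8}+Q^{-1/2}\le Q^{-1/10}. \qedhere \]
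\end{proof}

\step{The function.} Fix $q_1,\dots,q_Q$ as in Lemma~\ref{lem:random}. The inputs are
\[ b\in[Q],\qquad\beta\in[K]^\Lambda,\qquad\gamma\in\{0,1\}^{\Lambda\times[K]}. \]
Call $(\beta,\gamma)$ \emph{valid} if there is $t\in\F$ such that
\begin{equation}\label{eq:valid}
\gamma(\lambda,\beta_\lambda)=\Tr(\ell_\lambda t)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
Such a $t$ is unique, since the elements $\ell_{(b,1)}=\zeta q_b$ span $\F$. Define
\[ f(b,\beta,\gamma)=\begin{cases}\Tr(q_bt)&\text{if }(\beta,\gamma)\text{ is valid},\\0&\text{otherwise.}\end{cases} \]
The input length is $\Theta(LK)=2^{\Theta(k^2\log k)}$.

\step{The distribution.} Under $\mu$, the variables $b,t,\beta$ are independent and uniform, and $\gamma$ is uniform subject to \eqref{eq:valid}. For $S\subseteq\Lambda$ put
\begin{equation}\label{eq:Delta}
\Delta_S(t,\beta,\gamma):=\prod_{\lambda\in S}\Big(1+(-1)^{\gamma(\lambda,\beta_\lambda)}\chi(\ell_\lambda t)\Big)=\sum_{S'\subseteq S}\gamma_{S'}(\beta)\,\chi(\ell_{S'}t).
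\end{equation}
Then $\Delta_\Lambda$ equals $2^L$ when \eqref{eq:valid} holds and is $0$ otherwise. It is the density of $(t,\beta,\gamma)$ under $\mu$ with respect to the uniform distribution.

\medskip
The converse will follow from the next lemma. In it, $V_b$ and $O_b$ are Bob's message and Charlie's output for one fixed message of Alice.

\begin{lemma}\label{lem:tail}
For each $b\in[Q]$, let $V_b:[K]^\Lambda\to\{0,1\}^r$ and $O_b:\{0,1\}^{\Lambda\times[K]}\times\{0,1\}^r\to\{\pm1\}$ be arbitrary functions. Put
\[ \Phi(t,\beta,\gamma)=\frac1Q\sum_{b\in[Q]}\chi(q_bt)\,O_b\big(\gamma,V_b(\beta)\big). \]
Then $\Pr_\mu\{\Phi\ge6/r\}\le4\cdot2^{-r/10^4}$.
\end{lemma}

\begin{proof}
We approximate $\Phi$ by a function $G$ in which each query uses at most $d$ locks, and then bound the $m$-th moment of $G$.

\step{Step 1: Cells of the first level.} Let $m_0=4r^3$. For $b_1,\dots,b_{m_0}\in[Q]$, let $\hat\Phi$ be the average of the corresponding $m_0$ terms of $\Phi$. If the $b_a$ are independent and uniform, then for each $(t,\beta,\gamma)$ Hoeffding's inequality gives $|\Phi-\hat\Phi|\le1/r$, except with probability $2e^{-2r}\le2^{-r}$. So we can fix $b_1,\dots,b_{m_0}$ such that
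\begin{equation}\label{eq:sample}
\Pr_\mu\{|\Phi-\hat\Phi|>1/r\}\le2^{-r}.
\end{equation}

The set $[K]^\Lambda$ is $(\emptyset,1)$-dense. Apply Fact~\ref{fact:dense} with $\eta=2^{-(m_0+1)r}$ to each of the at most $2^{m_0r}$ level sets of $(V_{b_1},\dots,V_{b_{m_0}})$. The remainders together have uniform measure at most $2^{-r}$. Each resulting cell $A$ is $(P_A,0.9)$-dense, where
\begin{equation}\label{eq:Psize}
|P_A|+1\le10(m_0+1)k^2+1\le r^4.
\end{equation}
For fixed $(t,\gamma)$, the value $\hat\Phi$ is constant on each cell.

\step{Step 2: Cells of the second level.} For each first-level cell $A$, each $b$ and each $v\in\{0,1\}^r$, apply Fact~\ref{fact:dense} with $\eta=2^{-3r}$ to $\{\beta\in A:V_b(\beta)=v\}$. Let $\cC(A,b)$ be the collection of cells obtained for $A$ and $b$, over all $v$. Each $C\in\cC(A,b)$ is $(P_A\cup R_C,0.8)$-dense, where $R_C$ is disjoint from $P_A$ and
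\[ |R_C|\le30r/\tau=d. \]
Let $v_C$ be the value of $V_b$ on $C$. All the second-level remainders together have uniform measure at most $Q\,2^r\,2^{-3r}\le2^{-r}$.

A \emph{label} is a tuple $\xi=(b,v,S,x)$ with $b\in[Q]$, $v\in\{0,1\}^r$, $S\subseteq\Lambda$, $|S|\le d$ and $x\in[K]^S$. The number of labels is at most
\begin{equation}\label{eq:labels}
Q\,2^r(LK+1)^d\le2^{2r}K^{2d}=2^{62r}.
\end{equation}
For a first-level cell $A$, give the label $\xi=(b,v,S,x)$ the weight
\[ \pi_A(\xi)=\frac1{2^dQ}\sum_C\frac{|C|}{|A|}, \]
where the sum is over $C\in\cC(A,b)$ such that $v_C=v$, $S\subseteq R_C$, and $\beta_S=x$ on $C$. A cell $C$ contributes to $2^{|R_C|}\le2^d$ labels. So the labels with a given $b$ have total weight at most $1/Q$.

For a tuple of labels $\vec\xi=(\xi_1,\dots,\xi_m)$, put $\pi_A(\vec\xi\,)=\prod_a\pi_A(\xi_a)$. Define $\varphi_{\vec\xi}:[K]^\Lambda\to[0,1]$ to equal $\pi_A(\vec\xi\,)$ on each first-level cell $A$, and $0$ on the first-level remainders. The cells, the weights and the functions $\varphi_{\vec\xi}$ do not depend on $t$ or $\gamma$.

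Put $w(\xi)=q_b+\ell_S$ and $w(\vec\xi\,)=\sum_aw(\xi_a)$. We claim that for every $A$ and every $z\in\F$,
\begin{equation}\label{eq:spread}
\sum_{\vec\xi:\,w(\vec\xi\,)=z}\pi_A(\vec\xi\,)\le Q^{-m/10}.
\end{equation}
To see this, add weight to labels with $S=\emptyset$ until $\pi_A$ is a probability distribution with $b$ uniform. This can only increase the left side. Let $\psi(t)=\E_{\xi\sim\pi_A}\chi(w(\xi)t)$. Choosing each $S_b$ from the law of $S$ given $b$ shows that $\psi$ is an average of the functions bounded in Lemma~\ref{lem:random}. So $\|\psi\|_m\le Q^{-1/10}$. The left side of \eqref{eq:spread} equals $\E_t\,\chi(zt)\psi(t)^m\le\|\psi\|_m^m$, which proves the claim.

\step{Step 3: Good tables.} Call $\gamma$ \emph{good} if each of the following quantities has absolute value at most $K^{-0.3|S|}$, for every indicated nonempty $S$:
\begin{enumerate}
\item[(a)] $\E_{\beta\in A}\,\gamma_S(\beta)$, for every first-level cell $A$ and $S\subseteq\Lambda\setminus P_A$;
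\item[(b)] $\E_{\beta\in C}\,\gamma_S(\beta)$, for every $C\in\cC(A,b)$ and $S\subseteq\Lambda\setminus(P_A\cup R_C)$;
\item[(c)] $\E_\beta\,\varphi_{\vec\xi}(\beta)\gamma_S(\beta)$ with $\beta$ uniform in $[K]^\Lambda$, for every $\vec\xi$ and $S\subseteq\Lambda$.
\end{enumerate}
Fact~\ref{fact:table} applies to each condition. In (c) we take $\nu=K^{-L}\varphi_{\vec\xi}$. There are at most $K^L$ first-level cells, and at most $K^L$ second-level cells for each $b$. By \eqref{eq:params} and \eqref{eq:labels}, the number of conditions is therefore at most
\[ 2^L\big((Q+1)K^L+2^{62rm}\big)\le2^{Q^3}. \]
The density of $\gamma$ under $\mu$ is at most $2^L$, and $K^{0.1}=Q^{100}$. Hence
\begin{equation}\label{eq:good}
\Pr_\mu\{\gamma\text{ is not good}\}\le2^{L+Q^3-Q^{100}}\le2^{-r}.
\end{equation}
We also record that $\theta:=(1+K^{-0.3})^L-1\le2LK^{-0.3}\le1/(3r)$.

\step{Step 4: Replacing $\Phi$ by $G$.} From now on $A$ denotes the first-level cell containing $\beta$. The union of the first-level remainders counts as one further value of $A$, on which we set $G=0$. On a cell $C\in\cC(A,b)$, the function $\Delta_{R_C}$ does not depend on $\beta$. So we may define
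\[ \omega_C(t,\gamma)=\frac{|C|}{|A|}\,\Delta_{R_C},\qquad G(t,A,\gamma)=\frac1Q\sum_b\chi(q_bt)\sum_{C\in\cC(A,b)}\omega_C(t,\gamma)\,O_b(\gamma,v_C). \]
Let $\Phi'$ be the same expression as $G$, with $\omega_C$ replaced by the indicator of $\beta\in C$. Then $|\Phi'|\le1$, and $\Phi'=\Phi$ unless $\beta$ lies in a remainder.

Let $\gamma$ be good, let $A$ be a cell, and suppose that $(t,A,\gamma)$ has positive probability. By \eqref{eq:Delta} and conditions (a) and (b),
\[ \E_{\beta\in A}\Delta_\Lambda=\Delta_{P_A}(1+\theta_A),\qquad \E_{\beta\in C}\Delta_\Lambda=\Delta_{P_A}\Delta_{R_C}(1+\theta_C), \]
where $|\theta_A|,|\theta_C|\le\theta$. Dividing gives
\[ \Pr_\mu\{\beta\in C\mid t,A,\gamma\}=\omega_C\,\frac{1+\theta_C}{1+\theta_A}. \]
So $\omega_C$ differs from this probability by at most $3\theta$ times the probability. For each $b$ these probabilities sum to at most $1$, and therefore
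\begin{equation}\label{eq:Gclose}
\big|G-\E_\mu[\Phi'\mid t,A,\gamma]\big|\le3\theta\le1/r.
\end{equation}

Let $\cE$ be the event that $|\Phi-\hat\Phi|>1/r$ or that $\beta$ lies in a remainder of either level. Since $\beta$ is uniform under $\mu$, Equation~\eqref{eq:sample} gives $\Pr_\mu\{\cE\}\le3\cdot2^{-r}$. By Markov's inequality, $\Pr_\mu\{\cE\mid t,A,\gamma\}\le1/r$ except with probability $3r2^{-r}$. When this bound holds, $A$ is a cell and $\hat\Phi$ is determined by $(t,A,\gamma)$. Thus
\[ \big|\E_\mu[\Phi'\mid t,A,\gamma]-\hat\Phi\big|\le\frac1r+\frac2r. \]
Together with \eqref{eq:good} and \eqref{eq:Gclose}, this shows that
\begin{equation}\label{eq:replace}
\Pr_\mu\{\gamma\text{ is not good, or }|\Phi-G|>5/r\}\le(3r+4)2^{-r}.
\end{equation}

\step{Step 5: The moment of $G$.} For $\xi=(b,v,S,x)$ put
\[ \sigma(\xi,\gamma)=O_b(\gamma,v)\,(-1)^{\sum_{\lambda\in S}\gamma(\lambda,x_\lambda)}, \]
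and let $\sigma(\vec\xi,\gamma)=\prod_a\sigma(\xi_a,\gamma)\in\{\pm1\}$. Expanding $\Delta_{R_C}$ by \eqref{eq:Delta} gives
\[ G=2^d\sum_\xi\pi_A(\xi)\,\sigma(\xi,\gamma)\,\chi(w(\xi)t). \]
Fix a good $\gamma$. Raise this identity to the power $m$, multiply by $\Delta_\Lambda$, and average over uniform $t$ and $\beta$. The average over $t$ keeps exactly the terms with $\ell_S=w(\vec\xi\,)$, so
\begin{equation}\label{eq:moment}
\E_{t,\beta}[\Delta_\Lambda G^m]=2^{dm}\sum_{\vec\xi}\sigma(\vec\xi,\gamma)\sum_{S\subseteq\Lambda:\ \ell_S=w(\vec\xi\,)}\E_\beta\big[\varphi_{\vec\xi}(\beta)\gamma_S(\beta)\big].
\end{equation}
We bound the double sum in absolute value, splitting it at $|S|=D:=320k^2m$.

For $|S|>D$ we use condition (c) and the count \eqref{eq:labels}. Since $LK^{-0.3}\le K^{-0.2}\le1/2$, these terms contribute at most
\[ 2^{62rm}\sum_{j>D}(LK^{-0.3})^j\le2^{62rm}K^{-0.2D}=2^{-2rm}\le Q^{-m/10}. \]

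For $|S|\le D$ we split the average over $\beta$ into first-level cells. The pointers in $P_A$ are constant on $A$, so condition (a) gives $|\E_{\beta\in A}\gamma_S(\beta)|\le K^{-0.3|S\setminus P_A|}$. By \eqref{eq:spread} and \eqref{eq:Psize}, these terms contribute at most
\begin{align*}
\sum_A\frac{|A|}{K^L}\sum_{|S|\le D}K^{-0.3|S\setminus P_A|}\sum_{\vec\xi:\,w(\vec\xi\,)=\ell_S}\pi_A(\vec\xi\,)
&\le Q^{-m/10}\max_A\,(|P_A|+1)^D(1+\theta)\\
&\le2\,Q^{-m/10}\,r^{4D}.
\end{align*}
Here we chose $S\cap P_A$ in at most $(|P_A|+1)^D$ ways and summed over all possibilities for $S\setminus P_A$.

So \eqref{eq:moment} is at most $3\,(2^dr^{1280k^2}Q^{-1/10})^m$ for every good $\gamma$. Now average over uniform $\gamma$, with $\gamma$ that are not good contributing zero, and recall that $\Delta_\Lambda$ is the density of $\mu$. Since $m$ is even, Markov's inequality and \eqref{eq:params} give
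\[ \Pr_\mu\{\gamma\text{ is good and }|G|\ge1/r\}\le3\,\big(r\,2^d\,r^{1280k^2}Q^{-1/10}\big)^m\le3\,Q^{-m/20}=3\cdot2^{-r/10^4}. \]
Adding \eqref{eq:replace} proves the lemma.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}} We prove the two items in turn.

\step{Achievability:} Let the inputs be $(b_j,\beta^j,\gamma^j)$ for $j\in[k]$.

\step{Alice's operations:} Alice sees every pair $(\beta^j,\gamma^j)$. She lets $t_j$ be the element satisfying \eqref{eq:valid} if the pair is valid, and sets $t_j=0$ otherwise. She sends $k$ bits saying which pairs are valid, together with
\[ t^*=\sum_{j=1}^k\zeta^jt_j\in\F. \]

\step{Bob's operations:} For every ordered pair $i\ne j$, Bob sends the pointer of $\beta^j$ at the lock $(b_i,j-i)$.

\step{Charlie's operations:} For each valid instance $j$ and each $i\neq j$, Charlie reads $\gamma^j$ at the pointer he received. By \eqref{eq:valid} he obtains $\Tr(\zeta^{j-i}q_{b_i}t_j)$. For an invalid instance $j$ he knows that this bit is $0$. For each $i$ he outputs
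\[ \Tr(\zeta^{-i}q_{b_i}t^*)+\sum_{j\ne i}\Tr(\zeta^{j-i}q_{b_i}t_j)=\Tr(q_{b_i}t_i)=f(b_i,\beta^i,\gamma^i). \]
The cost is $k+r+k(k-1)\tau\le2r$.

\step{Converse:} Consider a one-way protocol of cost at most $r/20000$. By averaging, we may fix all its randomness without decreasing its success probability under $\mu$. Alice's message is then a function $U(\beta,\gamma)$. For each possible message $u$, Bob's message (padded to $r$ bits) and Charlie's output (written as a sign) define functions $V_b$ and $O_b$. Let $\Phi_u$ be the resulting function in Lemma~\ref{lem:tail}. Since $b$ is uniform and independent of $(t,\beta,\gamma)$,
\begin{align*}
2\Pr\{\text{success}\}-1=\E_\mu\,\Phi_{U(\beta,\gamma)}&\le\frac6r+\sum_u\Pr_\mu\{\Phi_u\ge6/r\}\\
&\le\frac6r+2^{r/20000}\cdot4\cdot2^{-r/10^4}\le\frac7r.
\end{align*}
So the success probability is at most $\frac12+\frac4r$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:info}} By the chain rule and the way $M$ and $N$ are generated,
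\[ I:=\I(XY:MN\mid ZW)=\I(X:M\mid ZW)+\I(Y:N\mid MZW). \]
Treat $W$ as shared randomness. Apply Fact~\ref{fact:compress} with $\delta=1/30$ to convey $M$ from Alice to Charlie, whose side information is $(Z,W)$. Apply it again to convey $N$ from Bob to Charlie, whose side information is now $(Z,W,M)$. Bob's message does not depend on this side information, so the resulting protocol is simultaneous. It has cost $O(I+1)$ and error at most $1/3+2/30=2/5$. Theorem~\ref{thm:main} gives $I=\Omega(r)$. For $k$ copies, take $M$ and $N$ to be the messages of the deterministic protocol.

For the last statement, replace Alice's input by $X=t$. This is independent of $Y=(b,\beta)$. The lower bound still applies, since $t$ is a function of Alice's original view. The protocol for $k$ copies still applies, since every input in the support of $\mu$ is valid and Alice then uses only the $t_j$.
\end{proofof}

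\section{A limit on the saving for Task 2}\label{sec:limit}

We first replace Alice's message by the answers to a few sample queries. This is the method of reducing correlation by conditioning on samples, used for example in \cite{RT12}. What remains is a problem with one sender, to which the embedding of \cite{BBCR13,BR11} applies.

\begin{proofof}{Theorem~\ref{thm:quad}} Fix the randomness of the given protocol so that its average error is still at most $\eps$. Its messages are $U=U(X^n)$ and $V=V(Y^n,B^n)$, each of length at most $cn$.

\step{Removing Alice's message:} Let $s=\lceil4(c+1)/\delta^2\rceil$. Let $B_1,\dots,B_s$ be independent vectors of $n$ queries, each distributed as $B^n$ and independent of $(X^n,Y^n,Z^n)$. Put
\[ V_a=V(Y^n,B_a),\qquad F_{a,i}=f(X_i,B_{a,i}),\qquad F_a=(F_{a,i})_{i\in[n]},\qquad W_a=(B_a,V_a,F_a). \]
The chain rule gives $\sum_{a}\I(U:W_a\mid Z^nW_{<a})\le cn$. Fix an $a$ whose term is at most $cn/s$, and let $T=(Z^n,W_{<a},B_a,V_a)$. Applying the chain rule again,
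\[ \sum_{i=1}^n\I(U:F_{a,i}\mid T,F_{a,<i})=\I(U:F_a\mid T)\le cn/s. \]

For each $i$, consider the following rule $\Gamma_i$ for guessing $F_{a,i}$ from $(T,F_{a,<i})$. Sample $U'$ from the conditional law of $U$ given $(T,F_{a,<i})$. Then run Charlie's original decoder on $(U',V_a,Z^n,B_a)$ and take its $i$-th output. By Pinsker's inequality, using $U'$ in place of $U$ increases the error by at most $\sqrt{\I(U:F_{a,i}\mid T,F_{a,<i})}$. By concavity, the error of $\Gamma_i$ averaged over $i$ is at most
\[ \eps+\sqrt{c/s}\le\eps+\delta/2. \]

\step{Embedding one copy:} Define the i.i.d.\ triples
\[ \bar Y_i=(Y_i,B_{\le a,i}),\qquad\bar Z_i=(Z_i,B_{\le a,i},F_{<a,i}),\qquad\bar F_i=F_{a,i}. \]
The string $\bar V=(V_1,\dots,V_a)$ is a function of $\bar Y^n$ and has at most $scn$ bits. Moreover, $T$ consists exactly of $\bar Z^n$ and $\bar V$. Let $J$ be uniform in $[n]$ and independent of everything else, and put
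\[ R=\big(J,\ (\bar Y_i,\bar Z_i,\bar F_i)_{i<J},\ (\bar Z_i)_{i>J}\big). \]
Then $R$ is independent of $(\bar Y_J,\bar Z_J,\bar F_J)$. Given $(\bar Y_J,R)$, the string $\bar V$ depends only on $\bar Y_{>J}$, so $\bar V-(\bar Y_J,R)-(\bar Z_J,\bar F_J)$. Furthermore,
\begin{equation}\label{eq:embed}
\I(\bar Y_J:\bar V\mid\bar Z_JR)\le\frac1n\sum_{i=1}^n\I\big(\bar Y_i\bar F_i:\bar V\mid\bar Z^n\bar Y_{<i}\bar F_{<i}\big)\le sc.
\end{equation}

\step{The protocol:} The parties receive one instance $(X,Y,Z,B)$. They use shared randomness to sample $R$ and $a-1$ further queries. They treat their instance as copy $J$, with the sampled queries as $B_{<a,J}$ and the true query as $B_{a,J}$.

Alice sends the $a-1$ values of $f(X,\cdot)$ on the sampled queries. With these bits Charlie holds $(\bar Z_J,R)$. Bob holds $(\bar Y_J,R)$, and conveys $\bar V$ to Charlie using Fact~\ref{fact:compress} with error $\delta/2$. He does not need Alice's message for this. Charlie now has $T$ and $F_{a,<J}$, and applies $\Gamma_J$.

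The error is at most $\eps+\delta$. By \eqref{eq:embed}, the cost is at most
\[ s+O\big((sc+1)/\delta\big)=O\big((c+1)^2/\delta^3\big). \]
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:exp}} The case $\alpha=2$ is Theorem~\ref{thm:quad}. The problem of Theorem~\ref{thm:main} is an instance of Task 2, with $X=(\beta,\gamma)$, $Y=\beta$, $Z=\gamma$ and $B=b$. It can be solved without error using $c=2r/k=O(k^3\log k)$ bits per copy. For large $k$, a single copy with error $\eps+\delta<1/2$ needs $\Omega(k^4\log k)$ bits. This is not $O((c+1)^\alpha)$ for any $\alpha<4/3$.
\end{proofof}

\appendix
\section{Deferred proofs}\label{sec:deferred}

\begin{proofof}{Fact~\ref{fact:compress}} Let $\imath=\log\frac{p(M\mid X)}{p(M\mid Z)}$. The cited theorem states that if $\Pr\{\imath>a\}<\eps$, then $\lceil a+2\log(1/\eta)\rceil$ bits suffice to output $\hat M$ with $\frac12\|p_{XZ\hat M}-p_{XZM}\|\le\eps+3\eta$.

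The mean of $\imath$ is $\I(X:M\mid Z)$. Also $\Pr\{\imath<-z\}\le2^{-z}$ for $z\ge0$, so the negative part of $\imath$ has mean less than $2$. By Markov's inequality we may take $\eps=\delta/2$, $\eta=\delta/6$ and $a=2(\I(X:M\mid Z)+2)/\delta$. Both $M$ and $\hat M$ are independent of $T$ given $(X,Z)$, so including $T$ does not change the distance.
\end{proofof}

\begin{proofof}{Fact~\ref{fact:dense}} Put $\alpha'=\alpha-0.1$. While the uncovered part $E'$ of $E$ has size greater than $\eta|A|$, choose an inclusion-maximal $R\subseteq\Lambda\setminus P$ for which some $x$ satisfies
\[ \Pr_{\beta\in E'}\{\beta_R=x\}\ge K^{-\alpha'|R|}. \]
Such a set exists, since $R=\emptyset$ qualifies. Remove $\{\beta\in E':\beta_R=x\}$ as a new cell.

If this cell violated $(P\cup R,\alpha')$-density on a set $S$, then $R\cup S$ would qualify, contrary to maximality. The density of $A$ gives $\eta K^{-\alpha'|R|}\le K^{-\alpha|R|}$, which is the stated bound on $|R|$.
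\end{proofof}

\begin{proofof}{Fact~\ref{fact:table}} Write $\nu_S(x)=\nu\{\beta:\beta_S=x\}$. The sum in question is
\[ g(\gamma)=\sum_{x\in[K]^S}\nu_S(x)\prod_{\lambda\in S}(-1)^{\gamma(\lambda,x_\lambda)}. \]
This is a multilinear polynomial of degree $|S|$ in independent uniform signs, with
\[ \|g\|_2^2=\sum_x\nu_S(x)^2\le K^{-0.8|S|}. \]
The hypercontractive inequality \cite[Theorem 9.21]{OD14} states that $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for every such polynomial of degree at most $j$ and every $p\ge2$. Taking $p=K^{0.1}$ gives $\|g\|_p\le K^{-0.35|S|}$. By Markov's inequality and $K\ge2^{20}$,
\[ \Pr\{|g|>K^{-0.3|S|}\}\le K^{-0.05|S|p}\le2^{-p}. \]
\end{proofof}

\end{document}
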